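# Signed Kernels and the Limits of Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the optimal value function of a discounted Markov Decision Process on $[0,1]^d$ can be estimated from transitions whose starting points are chosen in advance. The dynamics are arbitrary. We assume that the Bellman noise is sub-Gaussian and that, up to additive constants, the optimal action-value functions lie in a known convex, symmetric, bounded and equicontinuous class. For every such class and every set of starting points we define an explicit modulus. First, kernel-based reinforcement learning with suitable signed weights converges to a unique fixed point, whose error at any given state is at most this modulus times a root-logarithmic factor. Second, if the effective horizon $H$ is doubled, no algorithm improves on the modulus by more than a constant, even if it knows the dynamics. For Hölder smoothness $\beta\ge1$ and uniform starting points, the sample complexity is therefore $\varepsilon^{-2-d/\beta}H^{2+d}$ up to a logarithm, whereas non-negative weights gain nothing from smoothness beyond $\beta=1$. Arcsine sampling lowers the horizon factor to $H^{2+d/\min(\beta,2)}$, which is the best possible without adaptive sampling.

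**Keywords:** Reinforcement Learning, Kernel Smoothing, Minimax Lower Bound, Modulus of Continuity, Realizability

## 1. Introduction

Value iteration with function approximation may diverge, and local averaging is the standard way to prevent this. The kernel-based algorithm of Ormoneit and Sen [9] averages observed transitions with non-negative weights that sum to one. Its Bellman operator is a contraction for every data set, and its error is governed by how well it reproduces the optimal action-value function. Ormoneit and Sen obtain the rate $m^{-1/(2(d+2))}$ from $m$ uniformly placed transitions per action. They suggest that local regression be constrained to have positive weights, and they observe that reinforcement learning is at least as hard as regression. This leaves two questions. How much accuracy does the contraction property cost, and how much harder than regression is the problem?

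We answer both questions when prior knowledge concerns only the optimal action-value function, through a convex symmetric class. Positivity can cost a power of the sample size. Contraction costs at most a root-logarithmic factor in the error and a factor of two in the horizon, in comparison with all algorithms, for each class and each set of starting points. The reason is a duality. If no accurate and contractive weights exist, then there is a function that is small on most of the sample relative to its own maximum, and this function yields two decision processes that the data cannot distinguish. For Hölder classes we deduce the exact exponents of both accuracy and horizon. We also find that uniform sampling is suboptimal by a factor of $H^{d/2}$ in sample size, up to a logarithm, once $\beta\ge2$.

Averaging operators were analyzed by Gordon [7]. That signed weights with $\ell_1$ norm slightly above one preserve stability is due to Tsitsiklis and Van Roy [13]; see also Zanette et al. [17]. Our choice of weights adapts the duality between linear estimators and moduli of continuity developed for regression by Ibragimov and Khas'minskii [8] and Donoho [4]. Our lower bound uses a device from the exponential lower bounds for linear value functions of Wang, Foster and Kakade [14], Amortila, Jiang and Xie [1], and Zanette [16]: successor states are chosen so that a change in the value function leaves the rewards unchanged. Those papers construct particular hard problems. What is new here is that the stability condition and the hard instances match for general classes and designs. Among other related work, Shah and Xie [10] and Zhao and Lai [18] identify the rate $m^{-1/(d+2)}$ for Lipschitz processes, with lower bounds inherited from regression. Chen and Qi [3] obtain regression rates for evaluating a fixed policy under boundedness conditions on the densities involved. Xie and Jiang [15] learn from realizability when the transition densities are bounded relative to the data distribution. Belomestny [2] studies simulator complexity for Wasserstein non-expansive dynamics. We impose no such conditions on the dynamics.

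Section 2 describes the model. Sections 3 and 4 construct the weights and analyze value iteration. Section 5 gives the lower bound, and Section 6 treats smooth value functions. Section 7 concludes. Assumptions and proofs are collected in the Appendix.

## 2. Decision Processes and Training Data

The state space is $[0,1]^d$ and the action set is $A=\{1,\dots,M\}$. Action $a$ in state $x$ produces a random pair $(r,y)$ of a reward and a successor state. The discount factor is $\alpha\in[1/2,1)$, and $H=1/(1-\alpha)$ is the *effective horizon*. The optimal action-value and value functions of this Markov Decision Process (MDP) are the bounded solutions of
$$Q_a^*(x)=E[r+\alpha J^*(y)\mid x,a],\qquad J^*(x)=\max_a Q^*_a(x).$$
The value of a stationary, possibly randomized, policy $\pi$ is denoted by $J^\pi$. Its *loss* at $x$ is $J^*(x)-J^\pi(x)$.

For each action we observe $m$ transitions $(x^a_s,r^a_s,y^a_s)$. The collection of starting points $x^a_s$ is called the *design*. The learner knows a class $\mathcal F$ that contains every $Q^*_a$. This class is convex, symmetric and closed under adding constants. The learner also knows a sub-Gaussian parameter $\sigma$ for the *Bellman noise*
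$$\xi^a_s=r^a_s+\alpha J^*(y^a_s)-Q^*_a(x^a_s).$$
The precise conditions, which hold throughout, are Assumptions 1–3 in Appendix A.1.

The infinite-horizon analysis of [9] corresponds to a Lipschitz ball $\mathcal F$ and bounded noise. Our model is wider, since it allows random rewards and does not require transition densities. The lower bounds below use Gaussian rewards.

## 3. Kernel Operators with Signed Weights

We keep the form of the random operator in [9],
$$\hat\Gamma_aJ(x)=\sum_{s=1}^m k^a_s(x)\,[r^a_s+\alpha J(y^a_s)],\tag{1}$$
but allow negative weights. A weight vector $k\in\mathbb R^m$ has three costs. Its noise level is proportional to $\|k\|_2$. It amplifies errors in $J$ by at most $\alpha\|k\|_1$. Its worst-case bias is
$$\operatorname{bias}^a_x(k)=\sup_{g\in\mathcal F}\Big|g(x)-\sum_sk_sg(x^a_s)\Big|.$$

The balance among these costs is described by a single quantity. For $h\ge1$ and $\delta>0$, define the *modulus*
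$$\omega_h(\delta)=\max_{a}\ \sup\Big\{\|g\|_\infty:\ g\in\mathcal F,\ \ \sum_s\Big(|g(x^a_s)|-\big(1-\tfrac1h\big)\|g\|_\infty\Big)_+^2\le\delta^2\Big\}.\tag{2}$$
For $h=1$ this is the usual modulus of regression, in which every observation helps to detect $g$. For $h=H$, an observation counts only if $|g|$ is within a fraction $1/H$ of its maximum there.

The modulus is positive because $\mathcal F$ contains the constants. It is finite because functions in $\mathcal F$ have uniformly bounded oscillation. Rescaling $g$ shows that
$$\omega_h(L\delta)\le L\,\omega_h(\delta)\qquad\text{for }L\ge1.\tag{3}$$

**LEMMA 1** *For every design, action $a$, state $x$ and $\delta>0$, there is a vector $k$ with $\sum_sk_s=1$ and*
$$\operatorname{bias}^a_x(k)+\delta\|k\|_2+\alpha\,\omega_H(\delta)\|k\|_1\le\omega_H(\delta).\tag{4}$$

We take $k$ to be the minimizer of the convex function on the left of (4). It is unique because $\|k\|_2$ is strictly convex on the hyperplane $\sum_sk_s=1$.

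Finitely many such vectors suffice. By equicontinuity, the cube can be split into $G$ Borel cells on each of which every $g\in\mathcal F$ varies by at most $\sigma/\sqrt m$. Fix $\delta\ge\sigma$, choose one state in each cell, and use its weights throughout that cell. This defines $k^a(x)$ in (1). The extra bias is at most $\sigma/\sqrt m\le\delta\|k\|_2$. Hence (4) gives, for all $x$ and $k=k^a(x)$,
$$\operatorname{bias}^a_x(k)+\delta\|k\|_2\le2\,(1-\alpha\|k\|_1)\,\omega_H(\delta).\tag{5}$$
The weights do not depend on the observed rewards or successor states.

## 4. Convergence and Accuracy of Value Iteration

The unconditional convergence guarantee of [9] survives the change of weights.

**THEOREM 1** *For every data set, the map $J\mapsto\max_a\hat\Gamma_aJ$ is a contraction in the supremum norm. Value iteration converges from any bounded initial function to its unique fixed point $\hat J$.*

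Write $\hat Q_a=\hat\Gamma_a\hat J$, and let $\hat\pi$ choose an action that maximizes $\hat Q_a$.

**THEOREM 2** *Fix the design and $0<\eta\le1/2$.*

*(a) If $\delta^2=8\sigma^2\log(6M^2m/\eta)$, then for each state $x$, with probability at least $1-\eta$,*
$$\max_a|\hat Q_a(x)-Q^*_a(x)|\le2\,\omega_H(\delta).$$

*(b) If $\delta^2=2\sigma^2\log(2MG/\eta)$, then with probability at least $1-\eta$ this inequality holds at all states simultaneously, and the loss of $\hat\pi$ is everywhere at most $4H\omega_H(\delta)$.*

Part (a) involves no dimension and no covering number. This comes from the self-approximating property emphasized in [9]. The operator reads $J$ only at the $Mm$ successor states, so the noise has to be controlled only there and at $x$.

## 5. A Lower Bound for All Algorithms

Suppose that the value function is perturbed by a function $g\ge0$ with maximum $t$. If $g(x)\le\alpha t$, the successor of $x$ may be a state $y$ with $g(y)=g(x)/\alpha$. The perturbation then cancels from the Bellman equation at $x$, and the observed reward carries no information about it.

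**LEMMA 2** *Let $g\in\mathcal F$ be non-negative with maximum $t>0$. Suppose that for some action $a_0$,*
$$E\sum_s\big(g(x^{a_0}_s)-\alpha t\big)_+^2\le\sigma^2,\tag{6}$$
*where the expectation is over the design.*

*(a) There are a state and two MDPs, satisfying Assumptions 1 and 2 and sharing the same transitions, such that any estimate of $J^*$ at that state errs by at least $t/2$ with probability at least $0.3$ in one of them.*

*(b) If also $M\ge2$ and $\min g=0$, there are a state and two such MDPs for which any rule that outputs a stationary policy has loss at least $Ht/10$ at that state, with probability at least $0.3$ in one of them.*

Applying the lemma to a nearly extremal function in (2) gives the main lower bound.

**THEOREM 3** *For every class $\mathcal F$ as in Assumption 1 and every fixed design, there are a state and two MDPs, satisfying Assumptions 1 and 2 and sharing the same transitions, such that any estimate of $J^*$ at that state errs by at least*
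$$\tfrac13\,\omega_{H/2}(\sigma)$$
*with probability at least $0.3$ in one of them.*

By (3), the error bound in Theorem 2(a) is at most $17\sqrt{\log(6M^2m/\eta)}$ times the error that Theorem 3 forces on every algorithm at horizon $2H$. The competing algorithm may be nonlinear, need not be a contraction, and may be told the transition law.

## 6. Smoothness, Horizon and Optimal Sampling

Fix $\beta\ge1$ and $R>0$. Consider the functions whose partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $R$, and whose derivatives of the highest of these orders are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $R$. In this section $\mathcal F$ consists of these functions plus arbitrary constants.

In the *uniform design*, the starting points are independent and uniform, as in [9]. In the *arcsine design*, all their coordinates are independent with density $1/(\pi\sqrt{u(1-u)})$. Put
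$$\kappa=\min(\beta,2),\qquad n_\lambda(\varepsilon)=\Big(\frac\sigma\varepsilon\Big)^2\Big(\frac R\varepsilon\Big)^{d/\beta}H^{2+\lambda}.$$
The letters $c$ and $C$ denote positive constants that depend only on $d$ and $\beta$.

**THEOREM 4** *Let $0<\varepsilon\le c\min(R,\sigma)$ and $0<\eta\le1/2$.*

*(a) Take the uniform design with $\lambda=d$, or the arcsine design with $\lambda=d/\kappa$. If $m\ge Cn_\lambda(\varepsilon)\log(Mm/\eta)$, then with probability at least $1-2\eta$ the algorithm of Theorem 2(b) has error at most $\varepsilon$ and loss at most $2H\varepsilon$ at all states.*

*(b) Take the uniform design with $\lambda=d$, or any design allowed by Assumption 3 with $\lambda=d/\kappa$. If $m\le c\,n_\lambda(\varepsilon)$, then every estimator of $J^*$ has error greater than $\varepsilon$ with probability at least $0.3$, at some state of some MDP satisfying Assumptions 1 and 2. If $M\ge2$, every rule that outputs a stationary policy has loss greater than $2H\varepsilon$ in the same sense.*

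The exponent of $\varepsilon$ is Stone's exponent for regression [12]. Up to a logarithm, the factor $H^{2+\lambda}$ therefore measures how much harder reinforcement learning is in this model.

To see where this factor comes from, note that a smooth bump of height $\varepsilon$ has width $B=(\varepsilon/R)^{1/\beta}$. Only its top, of height $\varepsilon/H$, is visible in the rewards. Around an interior maximum the top has width $BH^{-1/\kappa}$. At a corner the gradient need not vanish, so the width may be as small as $B/H$. The arcsine design compensates by placing more points near the boundary, as Chebyshev grids do when the maximum of a polynomial is to be bounded [5].

Even parametric knowledge does not remove the exponential dependence on $d$. Lemma 2 applies to any class containing the affine function $g(x)=t(1-\sum_ix_i/d)$. The set $\{g>\alpha t\}$ has volume at most $(d/H)^d/d!\le(e/H)^d$. Under the uniform design, an error of $t/2$ thus persists as long as $m\le(\sigma/t)^2H^2(H/e)^d$. This is a counterpart, for the cube, of Zanette's spherical construction [16].

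Finally, the negative weights are necessary. The next theorem carries the classical saturation of positive kernels (see [6]) over to the fixed point.

**THEOREM 5** *Suppose that the weights in (1) are non-negative, sum to one and do not depend on the rewards. Let $m\ge\sigma^2/R^2$. Take the uniform design with $j=1$, or any design allowed by Assumption 3 with $j=2$. Then there are a state $z$ and an MDP satisfying Assumptions 1 and 2, whose action-value functions are polynomials of degree $j$, such that with probability at least $1/4$,*
$$\hat J(z)-J^*(z)\ge c\,HR\Big(\frac{\sigma^2}{R^2m}\Big)^{j/(d+2j)}.$$

For $\beta\ge2$ and $R=\sigma=1$, the sample sizes per action needed for error $\varepsilon$ compare as follows.

| Design | Best algorithm (up to a logarithm) | Non-negative weights (lower bound) |
|---|---|---|
| Uniform | $\varepsilon^{-2-d/\beta}H^{2+d}$ | $\varepsilon^{-2-d}H^{2+d}$ |
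| Best non-adaptive | $\varepsilon^{-2-d/\beta}H^{2+d/2}$ | $\varepsilon^{-2-d/2}H^{2+d/2}$ |

## 7. Conclusions

When prior knowledge is a convex symmetric class of action-value functions, the modulus (2) bounds both what kernel-based reinforcement learning achieves and what any method can achieve. The contraction property of [9] can be kept. For smooth value functions, the gains come from giving up positivity and uniform sampling.

The general bounds differ by a root-logarithmic factor and by a factor of two in the horizon. The latter changes only the constants in Theorem 4, but it may matter for other classes or in high dimension. The weights require knowledge of $\mathcal F$ and $\sigma$, and we have not studied the cost of computing them. The lower bounds do not cover adaptive sampling, or dynamics restricted to have uniformly bounded densities.

## Appendix

### A.1. Assumptions

1. *$\mathcal F=\{g+\text{const}:g\in\mathcal F_0\}$, where $\mathcal F_0$ is a non-empty, convex, uniformly bounded and equicontinuous set of functions on $[0,1]^d$ with $\mathcal F_0=-\mathcal F_0$. The MDP has bounded mean rewards, and $Q^*_a\in\mathcal F$ for all $a$.*

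2. *For every $(x,a)$, the variable $\xi=r+\alpha J^*(y)-Q^*_a(x)$ satisfies $E[e^{u\xi}\mid x,a]\le e^{u^2\sigma^2/2}$ for all real $u$, where $\sigma>0$.*

3. *The design is fixed, or is random with a law that does not depend on the MDP. Given the design, the pairs $(r^a_s,y^a_s)$ are independent outcomes of action $a$ in state $x^a_s$.*

### A.2. Proofs of Theorems and Lemmata

**Proof of Lemma 1:** Write $\omega=\omega_H(\delta)$ and $g_S=(g(x^a_s))_{s\le m}$. For $w\in\mathbb R^m$, define
$$\psi(w)=\sup\{g(x):\ g\in\mathcal F,\ \ g_S-u-v=w,\ \ \|u\|_2\le\delta,\ \ \|v\|_\infty\le\alpha\omega\}.$$
This function is concave. Taking $g=0$ shows that $\psi\ge0$ on the ball $\|w\|_2\le\delta$.

We claim that $\psi(0)\le\omega$. Suppose that $g_S=u+v$ as above and $\|g\|_\infty>\omega$. Then $(|g(x^a_s)|-\alpha\|g\|_\infty)_+\le|u_s|$ for every $s$. So $g$ is feasible in (2), which contradicts $\|g\|_\infty>\omega$.

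Thus $\psi$ is finite at $0$, an interior point of its effective domain, and has a supergradient $k$ there. For all admissible $g,u,v$,
$$g(x)\le\omega+\langle k,g_S-u-v\rangle.$$
Choosing $u$ and $v$ to maximize $\langle k,u+v\rangle$ gives
$$g(x)-\langle k,g_S\rangle+\delta\|k\|_2+\alpha\omega\|k\|_1\le\omega.$$
Since $\mathcal F$ is symmetric, the supremum over $g$ yields (4). Since $\mathcal F$ contains all constants, a finite bias forces $\sum_sk_s=1$. ∎

**Proof of Theorem 1:** Every weight vector in use satisfies (4) at its chosen state, and has $\|k\|_2\ge m^{-1/2}$. Hence
$$\alpha\|k\|_1\le1-\frac{\delta}{\sqrt m\,\omega_H(\delta)}<1.$$
This bounds the Lipschitz constant of each $\hat\Gamma_a$, and therefore that of their maximum. The Banach fixed-point theorem applies on the space of bounded Borel functions. ∎

**Proof of Theorem 2:** Write $\omega=\omega_H(\delta)$. Call a state $z$ *good* if
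$$\Big|\sum_sk^a_s(z)\xi^a_s\Big|\le\delta\|k^a(z)\|_2\qquad\text{for every }a.$$
Let $\Delta$ be the maximum of $|\hat Q_a(y)-Q^*_a(y)|$ over all actions and all observed successor states $y$. With $k=k^a(z)$,
$$\hat Q_a(z)-Q^*_a(z)=\Big[\sum_sk_sQ^*_a(x^a_s)-Q^*_a(z)\Big]+\sum_sk_s\xi^a_s+\alpha\sum_sk_s(\hat J-J^*)(y^a_s).$$
At a good state, (5) therefore gives
$$|\hat Q_a(z)-Q^*_a(z)|\le(1-\gamma)\,2\omega+\gamma\Delta,\qquad\gamma=\alpha\|k\|_1<1.\tag{A.1}$$
Suppose that all successor states are good. Applying (A.1) to the pair that attains $\Delta$ shows that $\Delta\le2\omega$. By (A.1) again, the error is at most $2\omega$ at every good state.

(a) We show that $x$ and all successor states are good with probability at least $1-\eta$. Let $z$ be one of these $Mm+1$ states, and fix $a$. If $z$ is the successor $y^a_i$ in the sample of the same action, delete the term $s=i$ from $\sum_sk^a_s(z)\xi^a_s$. The remaining noise variables are independent of $z$. Conditionally on $z$, the remaining sum exceeds $(\delta/2)\|k^a(z)\|_2$ in absolute value with probability at most $2e^{-\delta^2/(8\sigma^2)}$.

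The deleted term is at most $|\xi^a_i|\,\|k^a(z)\|_2$ in absolute value, and the event $|\xi^a_i|>\delta/2$ obeys the same probability bound. There are at most $M(Mm+1)+Mm\le3M^2m$ events in all, so a union bound proves (a).

(b) There are at most $MG$ distinct weighted sums. All states are therefore good with probability at least $1-2MGe^{-\delta^2/(2\sigma^2)}=1-\eta$. On this event $J^*(x)-Q^*_{\hat\pi(x)}(x)\le4\omega$ for all $x$. As in [11], it follows that $\|J^*-J^{\hat\pi}\|_\infty\le4\omega+\alpha\|J^*-J^{\hat\pi}\|_\infty$, which is the bound on the loss. ∎

**Proof of Lemma 2:** Let $g$ attain its maximum $t$ at $x^+$ and its minimum $l\ge0$ at $x^-$. Put $f=0$ in case (a) and $f=t-g$ in case (b). For $\theta\in\{0,1\}$, define
$$Q^\theta_{a_0}=\theta g,\qquad Q^\theta_a=f+\theta\alpha l\quad(a\ne a_0),\qquad J^\theta=\max_aQ^\theta_a.$$
Every $Q^\theta_a$ belongs to $\mathcal F$. In both cases the continuous function $D=J^1-J^0$ satisfies $D(x^-)=l$ and $D(x^+)=t$.

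For $v\in[l,t]$, let $y[v]$ be the first point on the segment from $x^-$ to $x^+$ at which $D=v$. Its position is monotone in $v$, hence measurable. In both MDPs, action $a_0$ moves $x$ to $y[\min(g(x)/\alpha,t)]$, and every other action moves $x$ to $x^-$. In MDP $\theta$, a move from $x$ to $y$ under $a$ earns
$$r=Q^\theta_a(x)-\alpha J^\theta(y)+\sigma W,\tag{A.2}$$
where $W$ is standard normal. Then $Q^\theta$ solves the Bellman equation, so it is the optimal action-value function. The Bellman noise is $\sigma W$.

The mean rewards in the two MDPs differ by $(g(x)-\alpha t)_+$ under $a_0$, and they agree under all other actions. Two normal vectors with covariance $\sigma^2I$ and means at distance $\rho$ are within $\rho/(\sigma\sqrt{2\pi})$ in total variation. By (6) and Jensen's inequality, the two laws of the data are within $1/\sqrt{2\pi}<0.4$. Every test between them thus errs with probability at least $0.3$ in one of the MDPs.

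(a) We have $J^1(x^+)-J^0(x^+)=t$. An estimate with error below $t/2$ identifies $\theta$, which proves the claim.

(b) There are uncountably many states with $0.6t\le g\le0.7t$. Choose one, $x_0$, that belongs to the design with probability zero. Make $x_0$ absorbing under all actions, keeping the formula (A.2). This changes neither the optimal action-value functions nor the law of the data.

The loss of a stationary policy at $x_0$ is now $H\sum_a\pi(a|x_0)[J^\theta(x_0)-Q^\theta_a(x_0)]$. For $\theta=0$, action $a_0$ is suboptimal by $t-g(x_0)\ge0.3t$. For $\theta=1$, every other action is suboptimal by $2g(x_0)-t\ge0.2t$. Consider the test that reports $\theta=1$ when $\pi(a_0|x_0)\ge1/2$. Whenever it errs, the loss is at least $Ht/10$. ∎

Part (a) also holds with transition densities. Draw the successor uniformly from a sufficiently small neighborhood of its deterministic value and keep (A.2). By uniform continuity of $D$, the total variation distance stays below $0.4$.

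**Proof of Theorem 3:** Choose an action $a_0$ and a function $g_0$, feasible in (2) for $h=H/2$ and $\delta=\sigma$, with $t_0=\|g_0\|_\infty\ge\frac23\omega_{H/2}(\sigma)$. By symmetry we may assume $\max g_0=t_0$.

Let $g=g_0+(-\min g_0)_+$. This function is non-negative, lies in $\mathcal F$, and has maximum $t\in[t_0,2t_0]$. Moreover,
$$g-\alpha t=g_0-t_0+t/H\le|g_0|-(1-2/H)\,t_0.$$
Hence (6) holds. Lemma 2(a) gives an error of at least $t/2\ge\omega_{H/2}(\sigma)/3$. ∎

**Proof of Theorem 4:** (a) By Theorem 2(b), it suffices to show that $\omega_H(\delta)\le t:=\varepsilon/2$ with probability at least $1-\eta$ over the design. If $\omega_H(\delta)>t$, rescaling gives a feasible $g$ in (2) with $\|g\|_\infty=t$. We may assume $g(z)=t$ at some state $z$. Put $B=(t/R)^{1/\beta}\le1$.

*Step 1: $g$ is nearly maximal on a box.* Let $P$ be the Taylor polynomial of $g$ at $z$, of degree $\lceil\beta\rceil-1$. Then
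$$|g(z+u)-P(z+u)|\le Ct(\|u\|_\infty/B)^\beta.$$
So $|P|\le Ct$ on a subcube of side $B$ containing $z$. By equivalence of norms on polynomials of bounded degree, the derivatives of $P$ of order $i$ at $z$ are at most $CtB^{-i}$ in absolute value.

Let $I$ be the set of coordinates with $z_i\in\{0,1\}$. If $\beta>1$, the partial derivatives of $g$ at $z$ in the other coordinates vanish, because $z$ is a maximum. Thus, for every $\beta\ge1$ and $\|u\|_\infty\le B$,
$$t-g(z+u)\le Ct\Big[\sum_{i\in I}\frac{|u_i|}B+\Big(\frac{\|u\|_\infty}B\Big)^\kappa\Big].$$
It follows that $g-\alpha t\ge t/(2H)$ on the box of states $z+u$ with
$$|u_i|\le cB/H\quad(i\in I),\qquad|u_i|\le cBH^{-1/\kappa}\quad(i\notin I).$$

*Step 2: the box contains many starting points.* Each side of the box has marginal probability at least $q=cBH^{-\lambda/d}$, where we take $c\le1$. For the uniform design this follows from $H^{-1/\kappa}\ge1/H$. For the arcsine design, the density is at least $2/\pi$, which handles $i\notin I$. A boundary interval of length $cB/H$ has arcsine probability at least $(2/\pi)\sqrt{cB/H}$, and $\sqrt{B/H}\ge BH^{-1/\kappa}$. This handles $i\in I$.

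Split each axis into $\lceil2/q\rceil$ intervals of equal probability. The resulting product cells have probability $p\ge(q/3)^d$ and do not depend on $g$. The box contains one of them. The condition on $m$ gives
$$mp\ge C'(H\sigma/\varepsilon)^2\log(Mm/\eta),\tag{A.3}$$
where $C'$ can be made as large as we wish by increasing $C$. In particular $1/p\le m$. By Chernoff's bound, every cell contains at least $mp/2$ starting points of every action, except with probability at most $Mme^{-mp/8}\le\eta$.

*Step 3: conclusion.* On that event, the sum in (2) is at least $(mp/2)(t/(2H))^2$. Functions in $\mathcal F$ are $CR$-Lipschitz, so we can take $G\le C(1+R\sqrt m/\sigma)^d$. Also $R/\sigma\le R/\varepsilon\le m^{\beta/d}$. Hence $\delta^2\le C\sigma^2\log(Mm/\eta)$, with a constant that does not depend on $C'$. For large $C'$, (A.3) shows that the sum exceeds $\delta^2$. This contradicts the feasibility of $g$.

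(b) Put $t=30\varepsilon$, $B=C(t/R)^{1/\beta}$ and $n=\lceil\beta\rceil+1$. Consider
$$g(x)=t\Big(1-\frac{\sum_ix_i}B\Big)_+^n,\qquad g_z(x)=t\Big(1-\frac{\|x-z\|_2^\kappa}{B^\kappa}\Big)_+^n\quad(z\in[0,1]^d).$$
The derivatives of order $i<\beta$ of these functions are $O(tB^{-i})$, and the relevant Hölder constants are $O(tB^{-\beta})$. Choose $C$ large, and then the constant in $\varepsilon\le cR$ small enough that $B\le1/2$. All these functions then lie in $\mathcal F$ and have minimum $0$ and maximum $t$. They exceed $\alpha t$ by at most $t/H$.

The set $\{g>\alpha t\}$ lies in $[0,B/H]^d$. Under the uniform design, the left side of (6) is therefore at most $m(B/H)^d(t/H)^2$. This is at most $\sigma^2$ when $m\le c\,n_d(\varepsilon)$.

The set $\{g_z>\alpha t\}$ lies within distance $BH^{-1/\kappa}$ of $z$. For any design, averaging over uniform $z$ shows that some $z$ makes the left side of (6) at most $m(2BH^{-1/\kappa})^d(t/H)^2$. This is at most $\sigma^2$ when $m\le c\,n_{d/\kappa}(\varepsilon)$.

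In either case, Lemma 2 gives an error of at least $15\varepsilon$ and, for $M\ge2$, a loss of at least $3H\varepsilon$. ∎

**Proof of Theorem 5:** Let $b=(\sigma^2/(R^2m))^{1/(d+2j)}$, so that $\sigma/\sqrt{mb^d}=Rb^j$. Let $N$ be the number of starting points of action $1$ in $U=\{x:\|x-z\|_\infty\le b\}$.

For $j=1$, take $z=0$ and $g(x)=cR\sum_ix_i$. For $j=2$, choose $z$ by averaging so that $EN\le m(2b)^d$, and take $g(x)=cR\|x-z\|_2^2$. In both cases $g\in\mathcal F$, $g\ge0$, $g(z)=0$, and $g\ge cRb^j$ outside $U$. By Markov's inequality, $N\le10m(2b)^d$ with probability at least $0.9$.

Let every action move $x$ to $z$ with reward $g(x)+\sigma W$, where $W$ is standard normal. Then $Q^*_a=g$ and $J^*(z)=0$. With $k=k^1(z)$, the fixed-point equation gives
$$\hat J(z)=H\max_a\sum_sk^a_s(z)r^a_s\ge H\Big[\sum_sk_sg(x^1_s)+\sigma\sum_sk_sW_s\Big].$$
The first term in the bracket is non-negative. Given the design, the second is at least $\sigma\|k\|_2/2$ with probability greater than $0.3$.

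If at least half of the weight lies outside $U$, the first term is at least $cRb^j/2$. Otherwise the Cauchy–Schwarz inequality gives $\|k\|_2\ge1/(2\sqrt N)$. With probability at least $0.27$, the bracket is therefore at least a constant multiple of $Rb^j$. ∎

## References

1. P. Amortila, N. Jiang, and T. Xie. A variant of the Wang-Foster-Kakade lower bound for the discounted setting. arXiv:2011.01075, 2020.
2. D. Belomestny. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076, 2026.
3. X. Chen and Z. Qi. On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. In *International Conference on Machine Learning*, 2022.
4. D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22(1):238–270, 1994.
5. H. Ehlich and K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Mathematische Zeitschrift*, 86:41–44, 1964.
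6. J. Fan and I. Gijbels. *Local Polynomial Modelling and Its Applications*. Chapman & Hall, 1996.
7. G. J. Gordon. Stable function approximation in dynamic programming. In *International Conference on Machine Learning*, 1995.
8. I. A. Ibragimov and R. Z. Khas'minskii. On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory of Probability and Its Applications*, 29:18–32, 1985.
9. D. Ormoneit and Ś. Sen. Kernel-based reinforcement learning. *Machine Learning*, 49:161–178, 2002.
10. D. Shah and Q. Xie. Q-learning with nearest neighbors. In *Advances in Neural Information Processing Systems*, 2018.
11. S. P. Singh and R. C. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16:227–233, 1994.
12. C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10(4):1040–1053, 1982.
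13. J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22:59–94, 1996.
14. R. Wang, D. P. Foster, and S. M. Kakade. What are the statistical limits of offline RL with linear function approximation? In *International Conference on Learning Representations*, 2021.
15. T. Xie and N. Jiang. Batch value-function approximation with only realizability. In *International Conference on Machine Learning*, 2021.
16. A. Zanette. Exponential lower bounds for batch reinforcement learning: Batch RL can be exponentially harder than online RL. In *International Conference on Machine Learning*, 2021.
17. A. Zanette, A. Lazaric, M. J. Kochenderfer, and E. Brunskill. Limiting extrapolation in linear approximate value iteration. In *Advances in Neural Information Processing Systems*, 2019.
18. P. Zhao and L. Lai. Minimax optimal Q learning with nearest neighbors. arXiv:2308.01490, 2023.
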